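# The Exact Range of Relaxation Parameters for Newton-Type Coordinate Descent in Nonnegative Matrix Factorization with Alpha-Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonnegative matrix factorization with the alpha-divergence, for positive data and factors bounded below by a positive constant. Each variable in turn takes one projected Newton step, scaled by a constant $\omega\in(0,2)$, with no safeguard. We prove that this algorithm, run in the usual alternating order, is globally convergent for all matrix sizes, ranks and data if and only if $\alpha\ge-1$ and $\alpha+\omega\le1$. In this region the whole sequence of solutions converges to a stationary point. For every pair $(\alpha,\omega)$ outside it, we construct data and an initial solution that produce a periodic sequence containing no stationary point. In particular, the unscaled Newton step needs no safeguard exactly when $-1\le\alpha\le0$.

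**Keywords:** Nonnegative matrix factorization · Alpha-divergence · Newton method · Successive over-relaxation · Global convergence

## 1 Introduction

Nonnegative Matrix Factorization (NMF) approximates a data matrix $X$ by a product $WH^{\mathrm T}$ of nonnegative matrices [1]. The alpha-divergence is a one-parameter family of error measures for NMF that includes the Hellinger, chi-square and Kullback–Leibler (KL) divergences [2].

The error is convex in each single entry of $W$ and $H$, so it is natural to update one entry at a time by the Newton method. Hsieh and Dhillon [3] did so for the KL divergence. Since a Newton step can increase the error, later algorithms modify it. Nakatsu and Takahashi [4] correct an overshooting step by linear interpolation. They prove global convergence: the sequence of solutions has a convergent subsequence, and all its limit points are stationary. Sano et al. [5], Hien and Gillis [6], and Lesens et al. [7] use damping that depends on the current solution.

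In this paper, we ask for which $\alpha$ the correction in [4] can be dropped, or replaced by a constant factor $\omega$ in front of the Newton step. The resulting iteration is a projected SOR–Newton method [8]. For positive definite quadratics, SOR converges for all $\omega\in(0,2)$ by the Ostrowski–Reich theorem [9]. For other convex functions, the classical results give sufficient conditions that depend on the instance or let $\omega$ vary [8,10,11]. We know of no earlier determination of the exact range for the alpha-divergence.

We show that, for $0<\omega<2$, global convergence on all instances is equivalent to

$$\alpha\ge-1\quad\text{and}\quad\alpha+\omega\le1. \tag{1}$$

This is a triangle in the $(\alpha,\omega)$-plane. Its side $\alpha=-1$, where the subproblems are quadratic, is the Ostrowski–Reich range.

The main work is the necessity of (1). Close to the triangle, a step can increase the error only slightly, and one might expect the other steps to make up for it. We show that, for a general smooth convex loss, a single increasing step can be turned into a cycle by adding variables. The rank of the resulting NMF instance depends on $(\alpha,\omega)$ and may be very large. We do not claim that the cycle is attracting.

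**Notation:** $\mathbb R_+$ and $\mathbb R_{++}$ are the sets of nonnegative and positive numbers. We write $e_i$ for a standard unit vector, $\mathbf 1$ for a vector of ones, and $\|\cdot\|$ for the Euclidean norm and its operator norm. Inequalities between vectors or matrices are entrywise. The symbol $\oplus$ denotes a block diagonal sum.

## 2 Alpha-Divergence Based Nonnegative Matrix Factorization

### 2.1 Optimization Problem

For $x,y>0$, let

$$d(x,y)=\frac{\alpha x+(1-\alpha)y-x^\alpha y^{1-\alpha}}{\alpha(1-\alpha)}.$$

At $\alpha=1$ and $\alpha=0$ we take the limits $x\log(x/y)-x+y$ and $y\log(y/x)-y+x$, respectively. Given $X\in\mathbb R_{++}^{M\times N}$, a rank $K$ and $\epsilon>0$, we consider the problem of [4]:

$$\begin{array}{ll}\text{minimize}&D(W,H)=\sum_{i,j}d\big(X_{ij},(WH^{\mathrm T})_{ij}\big)\\ \text{subject to}&(W,H)\in\mathcal F_\epsilon=[\epsilon,\infty)^{M\times K}\times[\epsilon,\infty)^{N\times K}.\end{array} \tag{2}$$

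### 2.2 Properties of the Objective Function

Primes on $d$ denote derivatives in the second argument. We have

$$d'(x,y)=\frac{1-(x/y)^\alpha}{\alpha},\qquad d''(x,y)=x^\alpha y^{-\alpha-1},\qquad d(cx,cy)=c\,d(x,y)\quad(c>0), \tag{3}$$

with $d'(x,y)=\log(y/x)$ when $\alpha=0$. The sign of $d'(x,y)$ is that of $y-x$. As $x$ varies, $d'(x,y)$ covers an open interval that contains $0$ and does not depend on $y$.

The following fact is stated in [4] for $\alpha\ne0,1$.

**Lemma 1.** Every level set of $D$ in $\mathcal F_\epsilon$ is bounded.

*Proof.* We have $d\ge0$, and $d(x,y)\to\infty$ as $y\to\infty$. Hence $WH^{\mathrm T}$ is bounded on a level set. Each entry of $W$ or $H$ is at most $\epsilon^{-1}\max_{i,j}(WH^{\mathrm T})_{ij}$. □

### 2.3 Optimality Conditions

A point of $\mathcal F_\epsilon$ is *stationary* if each of its entries $v$ satisfies

$$\frac{\partial D}{\partial v}\ge0\ \text{ if }v=\epsilon,\qquad\frac{\partial D}{\partial v}=0\ \text{ if }v>\epsilon. \tag{4}$$

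## 3 Relaxed Newton Algorithm

Fix $\omega\in(0,2)$. Let $f$ be $D$ regarded as a function of one entry $v$ of $W$ or $H$.

**Algorithm 1.** In each round, update every entry once, in a fixed order, by

$$v^{\rm new}=\max\Big\{\epsilon,\ v-\omega\frac{f'(v)}{f''(v)}\Big\}. \tag{5}$$

The *alternating order* first updates $W$, with $k=1,\dots,K$ in each row, and then updates $H$. The rule (5) leaves an entry unchanged exactly when (4) holds for it. Hence the stationary points are the fixed points of a round.

For $0\le\tau<1$, define

$$\beta(\tau)=\int_0^1(1-s)(1-s\tau)^{-\alpha-1}\,ds .$$

If $\alpha=-1$, then $\beta\equiv1/2$. If $\alpha>-1$, then $\beta$ is strictly increasing, and as $\tau\to1$ it tends to $1/(1-\alpha)$ for $\alpha<1$ and to $\infty$ for $\alpha\ge1$. Under (1), therefore, $\beta(\tau)<1/\omega$ for all $\tau<1$.

**Lemma 2.** Let $\alpha\ge-1$, $\Delta=v^{\rm new}-v$ and $\tau=\max\{0,-\Delta/v\}$. Then

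$$f(v^{\rm new})-f(v)\le-\big(1/\omega-\beta(\tau)\big)f''(v)\Delta^2 .$$

*Proof.* Whether or not the bound in (5) is active, $f'(v)\Delta\le-f''(v)\Delta^2/\omega$. By (3), $f''(v)$ is a positive combination of functions $(a+v)^{-\alpha-1}$ with $a\ge0$. So $f''$ is nonincreasing and $v^{\alpha+1}f''(v)$ is nondecreasing. For either sign of $\Delta$, this gives

$$f''(v+s\Delta)\le(1-s\tau)^{-\alpha-1}f''(v)\qquad(0\le s\le1).$$

Substitute both estimates into $f(v+\Delta)-f(v)=f'(v)\Delta+\Delta^2\int_0^1(1-s)f''(v+s\Delta)\,ds$. □

**Theorem 1.** Suppose that $0<\omega<2$ and that (1) holds. For any positive $X$, any $K$, any $\epsilon>0$, any initial solution in $\mathcal F_\epsilon$ and any fixed order, Algorithm 1 never increases $D$, and its sequence of solutions converges to a stationary point of (2).

*Proof.* By Lemmas 1 and 2, $D$ never increases, and all entries stay in an interval $[\epsilon,b]$. Hence $\tau\le1-\epsilon/b<1$ at every update, and $f''(v)$ is bounded above and away from zero. Let $\xi^l$ be the solution after $l$ rounds. For some $c_1>0$,

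$$D(\xi^{l+1})+c_1\|\xi^{l+1}-\xi^l\|^2\le D(\xi^l). \tag{6}$$

Let $\widetilde D$ equal $D$ on $\mathcal F_\epsilon$ and $+\infty$ elsewhere. By (5), $-f'(v)-f''(v)\Delta/\omega$ lies in the normal cone of $[\epsilon,\infty)$ at $v^{\rm new}$. So the numbers $\frac{\partial D}{\partial v}(\xi^{l+1})-f'(v)-f''(v)\Delta/\omega$, one for each entry, form a subgradient of $\widetilde D$ at $\xi^{l+1}$. Since $\nabla D$ is Lipschitz on the box, for some $c_2>0$,

$$\operatorname{dist}\big(0,\partial\widetilde D(\xi^{l+1})\big)\le c_2\|\xi^{l+1}-\xi^l\|. \tag{7}$$

We now use two published results.

- A subanalytic function that is continuous on its closed domain has the Kurdyka–Łojasiewicz property [12, Theorem 3.1].
- For a function that has this property and is continuous on its closed domain, every bounded sequence satisfying (6) and (7) converges to a critical point [13, Theorem 2.9].

Both apply to $\widetilde D$, because $D$ is real analytic near the polyhedron $\mathcal F_\epsilon$. The critical points of $\widetilde D$ are the points satisfying (4). □

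## 4 Construction of Periodic Solutions

In Sects. 4.1–4.4, $\phi$ is any $C^2$ function on $(0,\infty)$ with $\phi''>0$. Put

$$q(y,y')=\int_0^1(1-s)\,\phi''\big(y+s(y'-y)\big)\,ds,$$

so that $\phi(y')-\phi(y)-\phi'(y)(y'-y)=q(y,y')(y'-y)^2$.

**Assumption 1.** There are $y,y'>0$ with $q(y,y')>\phi''(y)/\omega$.

Since $q(y,y)=\phi''(y)/2$ and $\omega<2$, we have $y'\ne y$. The assumption says that, for a suitable linear function added to $\phi$, the relaxed Newton step goes from $y$ to $y'$ and increases the value.

The construction has three parts. We first find a periodic motion that gains energy at every frequency. We then add quadratic terms that absorb exactly this gain. Finally, we realize the resulting convex function as one row of an NMF problem.

Several tools are borrowed. Cycles found through convex feasibility, and averaging over cyclic shifts, appear in work on first-order methods [14,15]. Turning a vector by many nearly equal projections is a classical device; see, e.g., [16]. Lemma 4 uses the Halmos dilation [17]. The matrix $\Sigma$ in Lemma 5 plays the role of a storage function in the sense of Willems [18].

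### 4.1 Paths and Residuals

A *path* of period $p$ in $n$ variables is an array $(w_k^t)$ with $1\le k\le n$ and $t\in\mathbb Z/p\mathbb Z$. We write $w^t\in\mathbb R^n$ for its point at time $t$, and $w_k\in\mathbb R^p$ for the history of variable $k$.

Let $S$ be the shift on $\mathbb R^p$, $(Sv)^t=v^{t+1}$, and put $\Delta=S-I$. Let $V\subset\mathbb R^p$ be the subspace of vectors with zero sum, and let $\Pi$ be the orthogonal projection onto $V$.

The *residual* of variable $k$ for a function $F$ along the path is the vector $R_k(F)\in\mathbb R^p$ with entries

$$R_k(F)^t=\partial_kF(w^{t,k})+\omega^{-1}\partial_k^2F(w^{t,k})\,(\Delta w_k)^t,$$

where $w^{t,k}=(w_1^{t+1},\dots,w_{k-1}^{t+1},w_k^t,\dots,w_n^t)$. Residuals are linear in $F$. A nonconstant path on which all residuals vanish is a *cycle* of $F$. When $\partial_k^2F>0$ for all $k$, a cycle is a periodic orbit of (5) without the lower bound.

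For a $p\times p$ matrix $E$, put

$$\overline E=\frac1{2p}\sum_{j=0}^{p-1}S^j(E+E^{\mathrm T})S^{-j},\qquad Z_i=\frac{S^i+S^{-i}}2 .$$

Then $\overline{e_se_t^{\mathrm T}}=Z_{t-s}/p$. For a path $z$ and $g=(g_1,\dots,g_n)\in(\mathbb R^p)^n$, define

$$\Gamma(z,g)=\sum_k\overline{(\Delta z_k)\,g_k^{\mathrm T}} .$$

This matrix is symmetric and circulant, with trace $\sum_k\langle\Delta z_k,g_k\rangle$. Since $\Delta z_k\in V$, it annihilates $\mathbf 1$, and it does not change when a multiple of $\mathbf 1$ is added to any $g_k$.

### 4.2 A Path That Gains Energy

**Lemma 3.** Under Assumption 1, there are a function $\Phi(z)=\sum_ic_i\phi(h_i\cdot z)$, with $c_i>0$ and $0\ne h_i\ge0$, and a path $z$ with positive entries such that $\Gamma(z,R(\Phi))$ is negative definite on $V$.

*Proof.* **Step 1: negative trace.** Take one variable, with the function $\phi$. Let it jump from $y$ to $y'$ and return in $p-1$ equal steps. Call this path $v$ and its matrix $\Gamma_0$. Since $\sum_t(\phi(v^{t+1})-\phi(v^t))=0$,

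$$\operatorname{tr}\Gamma_0=\sum_t(v^{t+1}-v^t)^2\Big(\frac{\phi''(v^t)}\omega-q(v^t,v^{t+1})\Big).$$

The jump contributes a negative constant, and the other steps contribute $O(1/p)$ in total. Fix an odd $p\ge5$ for which $\operatorname{tr}\Gamma_0<0$.

Let $\mathcal L$ be the span of the differences $Z_i-Z_{i'}$ with $1\le i,i'\le p-1$. Write $\Gamma_0=\sum_{i=0}^{p-1}\kappa_iZ_i$. Then $\sum_i\kappa_i=0$ and $\operatorname{tr}\Gamma_0=p\kappa_0$. Since $I-\frac1{p-1}\sum_{i=1}^{p-1}Z_i=\frac p{p-1}\Pi$, we obtain

$$\Gamma_0\in\frac{\operatorname{tr}\Gamma_0}{p-1}\,\Pi+\mathcal L. \tag{8}$$

**Step 2: generating $\mathcal L$.** Let $v\in\mathbb R_{++}^p$. Take $m$ variables, each with history $v/m$, and apply $\phi$ to their sum. The $k$th variable is updated when the sum equals $v^t+\frac{k-1}m(\Delta v)^t$. As $m\to\infty$, the matrix $\Gamma$ of this block therefore tends to $\overline{(\Delta v)\,G^{\mathrm T}}$, where

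$$G^t=\int_0^1\phi'\big(v^t+s(\Delta v)^t\big)\,ds .$$

Choose $v=y\mathbf 1+ae_0+be_j$ with $2\le j\le p-2$, and put $q_a=q(y,y+a)$ and $q_b=q(y,y+b)$. Then

$$\begin{aligned}\Delta v&=a(e_{-1}-e_0)+b(e_{j-1}-e_j),\\ G-\phi'(y)\mathbf 1&=aq_a(e_{-1}+e_0)+bq_b(e_{j-1}+e_j).\end{aligned}$$

Expanding the product and using $Z_i=Z_{-i}$ gives

$$\overline{(\Delta v)\,G^{\mathrm T}}=\frac{ab\,(q_b-q_a)}p\,(Z_{j+1}-Z_{j-1}). \tag{9}$$

Take $a=y'-y$ and a small $b\neq0$. Then $q_b<\phi''(y)/\omega<q_a$, so the coefficient in (9) is nonzero. Exchanging $a$ and $b$ reverses its sign.

The matrices $Z_{j+1}-Z_{j-1}$ with $2\le j\le p-2$ span $\mathcal L$. Indeed, they link all odd indices and all even indices in $\{1,\dots,p-1\}$, and $Z_1=Z_{p-1}$ with $p-1$ even. Thus every element of $\mathcal L$ is a nonnegative combination of limits of the form (9).

**Step 3: assembling the blocks.** If blocks use disjoint variables and their functions are added with positive weights, their matrices $\Gamma$ add with the same weights. By (8) and Step 2, the total can be made arbitrarily close to a fixed negative multiple of $\Pi$. For large $m$ it is negative definite on $V$. □

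### 4.3 Quadratic Functions That Absorb the Gain

Let $\mathcal T_m$ be the set of finite products of matrices $I-\omega aa^{\mathrm T}$, where $a\in\mathbb R_+^m$ is a unit vector.

**Lemma 4.** If $C\in\mathbb R^{m_0\times m_0}$, $\|C\|\le1$ and $m=2m_0+2$, then $C\oplus0$ belongs to the closure of $\mathcal T_m$.

*Proof.* The closure is closed under products. Since $|1-\omega|<1$, it contains $P_a=I-aa^{\mathrm T}=\lim_j(I-\omega aa^{\mathrm T})^j$.

Let $a,b$ be distinct nonnegative unit vectors at angle $\vartheta$. Let $U_{a,b}$ be the rotation in their plane that takes $a$ to $b$. Choose equally spaced points $a=a_0,\dots,a_j=b$ on the short arc between them; these points are nonnegative. The product $P_{a_j}\cdots P_{a_0}$ annihilates $a$ and fixes the orthogonal complement of the plane. On the line in the plane orthogonal to $a$, it acts as $\cos^j(\vartheta/j)\,U_{a,b}$. Letting $j\to\infty$ shows that $U_{a,b}P_a$ is in the closure.

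Now take distinct $i,i'<m$ and $c=\cos\vartheta\,e_i+\sin\vartheta\,e_{i'}$ with $0<\vartheta\le\pi/2$. The product

$$(U_{c,e_m}P_c)(U_{e_i,c}P_{e_i})(U_{e_m,e_i}P_{e_m})$$

sends $e_m$ to $0$, $e_i$ to $c$, and $e_{i'}$ to $-\sin\vartheta\,e_i+\cos\vartheta\,e_{i'}$. It fixes the other unit vectors. Products of such plane rotations give all of $SO(m-1)$, so the closure contains $U\oplus0$ for every $U\in SO(m-1)$.

For one choice of sign,

$$U=\begin{pmatrix}C&(I-CC^{\mathrm T})^{1/2}\\(I-C^{\mathrm T}C)^{1/2}&-C^{\mathrm T}\end{pmatrix}\oplus(\pm1)$$

lies in $SO(m-1)$. Multiplying $U\oplus0$ on both sides by all $P_{e_i}$ with $i>m_0$ gives $C\oplus0$. □

**Lemma 5.** Let $z$ be a path in $n$ variables with time average $\bar z$. Let $g\in V^n$ be such that $\Gamma(z,g)$ is positive definite on $V$, and let $\eta>0$. Then there are nonnegative matrices $A,B$ and a path $u\in V^{n'}$ in $n'$ new variables, ordered after those of $z$, such that

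$$Q(z,u)=\tfrac12\|B(z-\bar z)+Au\|^2$$

has the following properties.

1. Along $(z,u)$, the residuals of the new variables vanish.
2. Along $(z,u)$, the residuals of the old variables lie in $V^n$ and are within $\eta$ of $g$.
3. With the path $z$ fixed, send $(u',\ell)\in V^{n'}\times\mathbb R^{n'}$ to the residuals of the new variables for $Q+\ell\cdot u$ along $(z,u')$. This affine map is a bijection onto $(\mathbb R^p)^{n'}$.

*Proof.* **Step 1: a contraction.** For $b>0$ and $k\le n$, define vectors in $V$ by

$$r_k=g_k/b-b\,\Delta z_k/\omega,\qquad o_k=r_k+b\,\Delta z_k .$$

Put $E=\sum_k\big(o_ko_k^{\mathrm T}-(Sr_k)(Sr_k)^{\mathrm T}\big)$. Averaging removes the shift, so

$$\overline E=2\Gamma(z,g)+b^2(1-2/\omega)\sum_k\overline{(\Delta z_k)(\Delta z_k)^{\mathrm T}} .$$

Fix $b$ so small that $\overline E$ is positive definite on $V$.

Consider the space of symmetric matrices that annihilate $\mathbf 1$. On this space, $\Sigma\mapsto S\Sigma S^{\mathrm T}$ is an orthogonal map, and averaging is the orthogonal projection onto its fixed space. Hence

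$$E-\overline E=S\Sigma S^{\mathrm T}-\Sigma$$

for some $\Sigma$ in this space. Adding a large multiple of $\Pi$, we may assume that $\Sigma$ is positive semidefinite. Write $\Sigma=\sum_{k=n+1}^{m_0}r_kr_k^{\mathrm T}$ with $r_k\in V$, and set $o_k=r_k$ for $k>n$.

Let $O$ and $Y$ be the $m_0\times p$ matrices with rows $o_k^{\mathrm T}$ and $(Sr_k)^{\mathrm T}$, respectively. Then

$$O^{\mathrm T}O-Y^{\mathrm T}Y=\overline E,\qquad O\mathbf 1=Y\mathbf 1=0 .$$

So there is $\rho<1$ with $\|Yv\|\le\rho\|Ov\|$ for all $v$. Define $C(Ov)=Yv$, and let $C=0$ on the orthogonal complement of the range of $O$. Then $\|C\|\le\rho$ and $Co^t=r^{t+1}$ for all $t$.

Pad the vectors $r^t$ with zeros to dimension $m=2m_0+2$. Let $B$ be the $m\times n$ matrix with columns $be_1,\dots,be_n$. We have shown that $r$ is a periodic solution of

$$r^{t+1}=T\big(r^t+B(z^{t+1}-z^t)\big) \tag{10}$$

for $T=C\oplus0$. For every $T$ with $\|T\|<1$, the $p$-periodic solution of (10) is unique and depends continuously on $T$.

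**Step 2: the function $Q$.** By Lemma 4, choose

$$T=(I-\omega a_{n'}a_{n'}^{\mathrm T})\cdots(I-\omega a_1a_1^{\mathrm T})\in\mathcal T_m$$

close to $C\oplus0$, with $\|T\|<1$. Let $A$ have columns $a_1,\dots,a_{n'}$. The residual of the $l$th new variable vanishes exactly when its step is $-\omega\,a_l\cdot r$, where $r$ is the current value of $B(z-\bar z)+Au$. Such a step multiplies $r$ by $I-\omega a_la_l^{\mathrm T}$.

For $u'\in V^{n'}$, all residuals of $Q$ lie in $V$, since they are linear combinations of vectors of $V$ and their shifts.

To prove property 3, suppose that $(u',\ell)$ is in the kernel of the linear part of the map. Summing over $t$ gives $\ell=0$. Then $r^t=Au'^t$ satisfies $r^{t+1}=Tr^t$, so $r=0$ by periodicity. All steps of the new variables are then zero, so $u'=0$. The linear part is thus injective, and both spaces have dimension $pn'$.

Let $(u,\ell)$ be the preimage of zero. Summing over $t$ again gives $\ell=0$, which proves property 1.

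Finally, $\tilde r^t=B(z^t-\bar z)+Au^t$ is the periodic solution of (10) for the chosen $T$. The residual of the $k$th old variable is $b\tilde r_k+b^2\Delta z_k/\omega$. It tends to $g_k$ as $T\to C\oplus0$, which proves property 2. □

### 4.4 Cycles That Survive Perturbation

Call a function *elementary* if it is a finite sum of functions of the following three types:

- $c\,\phi(h\cdot w)$, with $c>0$ and $0\ne h\ge0$;
- $(h\cdot w-c)^2$, with $h\ge0$ and $c\in\mathbb R$;
- linear functions.

For a compact box $\Omega$, we use the seminorm $|F|_\Omega=\max_{w\in\Omega,\,k}\big(|\partial_kF(w)|+|\partial_k^2F(w)|\big)$.

**Lemma 6.** Under Assumption 1, there are a compact box $\Omega\subset\mathbb R_{++}^{K'}$, elementary functions $F_0,\dots,F_J$, a compact set $\Theta\subset\mathbb R_{++}^J$ and $\delta>0$ with the following property. Suppose that $C^2$ functions $\widetilde F_\theta$ depend continuously on $\theta\in\Theta$ in $|\cdot|_\Omega$ and satisfy

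$$\Big|\widetilde F_\theta-F_0-\sum_i\theta_iF_i\Big|_\Omega\le\delta\qquad(\theta\in\Theta).$$

Then some $\widetilde F_\theta$ has a cycle in $\Omega$.

*Proof.* Take $\Phi$ and $z$ from Lemma 3, and put $g^*_k=-\Pi R_k(\Phi)$. Then $\Gamma(z,g^*)$ is positive definite on $V$. This is an open condition on $g^*\in V^n$. So $g^*$ lies in the interior of a full-dimensional simplex in $V^n$ whose vertices also satisfy it.

Apply Lemma 5 to each vertex, using disjoint sets of new variables. We obtain functions $Q_i$ whose residuals on the old variables are $g^{(i)}\in V^n$. If $\eta$ is small, the $g^{(i)}$ still form a simplex with $g^*$ in its interior. Hence they span $V^n$, and $g^*=\sum_i\lambda_i^*g^{(i)}$ with all $\lambda_i^*>0$.

Let $u^*$ collect the paths of all new variables. Translate these variables, in both $u^*$ and the $Q_i$, so that all entries of $u^*$ are positive. Write $w=(z,u)\in\mathbb R^{K'}$ and consider

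$$F(w)=\Phi(z)+\sum_i\lambda_iQ_i+\ell\cdot w. \tag{11}$$

Let $\Psi(\lambda,\ell,u)\in\mathbb R^{pK'}$ list all residuals of (11). Here the path $z$ is fixed, and the path $u$ ranges over paths with the same time average as $u^*$. The map $\Psi$ is polynomial. It vanishes at $(\lambda^*,\ell^*,u^*)$, where $-\ell_k^*$ is the time average of $R_k(\Phi)$ for an old variable and $\ell_k^*=0$ for a new one.

The derivative of $\Psi$ at this point is surjective, for two reasons.

- Varying $\lambda$ and the old components of $\ell$ produces arbitrary changes in the old residuals. By property 1, it does not change the new residuals.
- By property 3, varying $u$ and the new components of $\ell$ produces arbitrary changes in the new residuals.

By the inverse function theorem, $\Psi$ has a continuous right inverse $\sigma$ on a closed ball of radius $\rho>0$ about $0$. We may assume that $\lambda$ and $u$ are positive on the image of $\sigma$. Let $\Omega$ be a compact box in $\mathbb R_{++}^{K'}$ containing all the corresponding paths.

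Choose $c$ so that all $\ell_k+c$ are positive on this image. Put $F_0=\Phi-c\sum_kw_k$, and let $F_1,\dots,F_J$ be the $Q_i$ together with the coordinate functions $w_k$. Then (11) equals $F_0+\sum_i\theta_iF_i$ with $\theta=(\lambda,\ell+c\mathbf 1)$. Let $\Theta$ be the set of these $\theta$.

Let $\widetilde\Psi$ be the residual map of the perturbed family. It is continuous. If $\delta$ is small, then $\|\widetilde\Psi-\Psi\|\le\rho$ on the image of $\sigma$. Hence $\zeta\mapsto\zeta-\widetilde\Psi(\sigma(\zeta))$ maps the ball into itself. By Brouwer's theorem it has a fixed point, at which $\widetilde\Psi(\sigma(\zeta))=0$. The corresponding path is nonconstant because $z$ is nonconstant. □

### 4.5 Realization as an NMF Problem

From now on, $\phi=d(1,\cdot)$. Let $\mathcal D$ be the set of finite sums of functions $d(x,a+h\cdot w)$ with $x>0$, $a>0$ and $h\ge0$. By (3), $\mathcal D$ is closed under addition and under multiplication by positive numbers.

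**Lemma 7.** On a compact box $\Omega$ in the positive orthant, every elementary function is a limit in $|\cdot|_\Omega$ of functions in $\mathcal D$.

*Proof.* The following limits hold in $|\cdot|_\Omega$ by (3):

$$\begin{aligned}d(1,\ a+h\cdot w)&\to\phi(h\cdot w)&&(a\to0),\\ d\big(x,\ x+\sqrt x\,(h\cdot w-c)\big)&\to\tfrac12(h\cdot w-c)^2&&(x\to\infty),\\ d(ax,\ a+sw_k)&\to s\,d'(x,1)\,w_k&&(a\to\infty).\end{aligned}$$

In the last line, $s>0$ is arbitrary and $d'(x,1)$ can have either sign. □

It remains to keep $H$ from moving. For this purpose we use the $(K+1)\times K$ matrix $L$ with entries

$$L_{ik}=\epsilon(1+\delta_{ik}),$$

where $\delta_{ik}$ is the Kronecker delta. It has full column rank. All its entries except those in positions $(k,k)$ lie on the bound $\epsilon$.

**Lemma 8.** Suppose that $H\in[\epsilon,\infty)^{N\times K}$ has $L$ as its last $K+1$ rows, and let $G\in\mathbb R^{N\times K}$. Then there is $E\in\mathbb R^{(K+1)\times N}$ such that

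$$EH=\Lambda,\qquad G+E^{\mathrm T}L=\begin{pmatrix}0\\ \Lambda'\end{pmatrix}, \tag{12}$$

where $\Lambda,\Lambda'\in\mathbb R_+^{(K+1)\times K}$ vanish in all positions $(k,k)$.

*Proof.* We first solve

$$\Lambda'^{\mathrm T}L-L^{\mathrm T}\Lambda=G^{\mathrm T}H. \tag{13}$$

Put $C=G^{\mathrm T}H/\epsilon$. Let $s_k$ and $s'_k$ be the column sums of $\Lambda$ and $\Lambda'$. Entrywise, (13) reads

$$s'_k-s_l+\Lambda'_{lk}-\Lambda_{kl}=C_{kl}\qquad(k,l\le K).$$

Set $\Lambda'_{lk}=\max\{0,C_{kl}-C_{kk}\}$ and $\Lambda_{kl}=\max\{0,C_{kk}-C_{kl}\}$. Choose the last rows so that $s_l=c$ and $s'_k=c+C_{kk}$. For large $c$ these rows are nonnegative, and (13) holds.

Now put $Y=(0\ \ \Lambda'^{\mathrm T})-G^{\mathrm T}$. Then (13) says that $YH=L^{\mathrm T}\Lambda$. Let $H^+$ be a left inverse of $H$, and let $L^-$ be a right inverse of $L^{\mathrm T}$. The matrix

$$E=\Lambda H^++L^-Y(I-HH^+)$$

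satisfies $EH=\Lambda$ and $L^{\mathrm T}E=Y$, which is (12). □

**Theorem 2.** Suppose that $0<\omega<2$ and that (1) fails. For every $\epsilon>0$, there are $M$, $N$, $K<\min\{M,N\}$, a positive matrix $X$ and an initial solution in $\mathcal F_\epsilon$ with the following property. Algorithm 1, run in the alternating order, generates a periodic sequence that contains no stationary point of (2).

*Proof.* We first verify Assumption 1 for $\phi''(y)=y^{-\alpha-1}$.

- If $\alpha<-1$, take $y'=1$ and let $y\to0$. Then $\phi''(y)\to0$, while $q(y,1)$ has a positive limit.
- Otherwise $\alpha+\omega>1$, and hence $\alpha>-1$. Then $q(1,1-\tau)=\beta(\tau)>1/\omega$ for $\tau$ close to $1$.

Algorithm 1 is equivariant under $(X,W,H,\epsilon)\mapsto(s^2X,sW,sH,s\epsilon)$ for $s>0$. It therefore suffices to find an example for one value of $\epsilon$.

**Step 1: one moving row.** Apply Lemma 6, and approximate each $F_i$ by Lemma 7. This gives functions

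$$\widehat F_\theta(w)=\sum_{j=1}^{N'}d(x_j,\ a_j+h_j\cdot w)\in\mathcal D$$

within $\delta/2$ of $F_0+\sum_i\theta_iF_i$ for all $\theta\in\Theta$. The coefficients $x_j,a_j,h_j$ depend continuously on $\theta$. Add a constant term, numbered $j=0$, with $h_0=0$ and $x_0=a_0/2$. Since $d'(1/2,1)>0$, we can choose $a_0$ so large that

$$\sum_{j=0}^{N'}a_j\,d'(x_j,\ a_j+h_j\cdot w)\ge1\qquad(\theta\in\Theta,\ w\in\Omega). \tag{14}$$

Let $K=K'+1$ and $N=N'+K+2$. Let $H$ consist of the rows

$$(h_j^{\mathrm T},\ a_j/\epsilon)+\epsilon\mathbf 1^{\mathrm T}\qquad(j=0,\dots,N'),$$

followed by the rows of $L$. Take the data row $(x_0,\dots,x_{N'},\epsilon,\dots,\epsilon)$. Let $\mathcal E_\theta(w,w_K)$ be the error of this data row when the corresponding row of $W$ is $(w,w_K)$.

Set $w_K=\epsilon$ and let $\epsilon\to0$. The first $N'+1$ model values are $a_j+h_j\cdot w+\epsilon(\mathbf 1\cdot w+\epsilon)$. By homogeneity, each term coming from $L$ is $\epsilon$ times a function with bounded first and second derivatives. Uniformly in $\theta$, we therefore have

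$$|\mathcal E_\theta(\cdot,\epsilon)-\widehat F_\theta|_\Omega\to0,$$

and $\epsilon\,\partial_K\mathcal E_\theta(w,\epsilon)$ tends to the left side of (14), uniformly on $\Omega$.

Fix $\epsilon$ so small that this seminorm is at most $\delta/2$, that $\partial_K\mathcal E_\theta(\cdot,\epsilon)>0$ on $\Omega$, and that $\Omega\subset(\epsilon,\infty)^{K'}$. By Lemma 6, $\mathcal E_\theta(\cdot,\epsilon)$ has a cycle $(w^t)$ in $\Omega$ for some $\theta$. Fix this $\theta$.

With $H$ held fixed, one sweep of (5) maps the row $(w^t,\epsilon)$ to $(w^{t+1},\epsilon)$. The lower bound is inactive for the first $K'$ entries, and the last entry stays at $\epsilon$ because its partial derivative is positive.

**Step 2: all phases at once.** Give $X$ exactly $p$ copies of this data row. Start the corresponding rows of $W$ at $(w^t,\epsilon)$ for $t=0,\dots,p-1$. As long as $H$ is unchanged, each update of $W$ permutes these rows cyclically. Their total contribution $G$ to $\nabla_HD$ after that update is therefore the same in every round.

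**Step 3: rows that hold $H$ fixed.** Take $E$ from Lemma 8 for this $G$. For a large integer $m$, there are positive numbers $X'_{ij}$ with

$$d'\big(X'_{ij},(LH^{\mathrm T})_{ij}\big)=E_{ij}/m,$$

by the remark after (3). Append $m$ copies of $X'$ to $X$, and append $m$ copies of $L$ to $W$.

The gradient of $D$ with respect to each appended copy of $L$ is $EH/m=\Lambda/m$. After the update of $W$, the gradient with respect to $H$ is $G+E^{\mathrm T}L$. By (12), both gradients are nonnegative and vanish at every entry above $\epsilon$. By induction on the updates, neither the appended rows nor $H$ ever change.

The sequence of solutions is thus $p$-periodic. Since the cycle is nonconstant, every round changes $W$, so no member of the sequence is stationary. Finally, $M=p+m(K+1)$ and $N$ both exceed $K$. □

In this example, $D$ has the same value after every round, because the moving rows are only permuted. A stopping rule based on the change of $D$ would therefore stop at a nonstationary point.

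Theorems 1 and 2 together give the classification.

**Corollary 1.** Let $\alpha\in\mathbb R$, $0<\omega<2$ and $\epsilon>0$. Algorithm 1 in the alternating order is globally convergent for all sizes, ranks and positive data if and only if (1) holds. In particular:

1. For $\omega=1$, this is the case exactly when $-1\le\alpha\le0$.
2. For $-1<\alpha<1$, the largest admissible parameter is $\omega=1-\alpha$.
3. For $\alpha<-1$ or $\alpha\ge1$, no $\omega\in(0,2)$ is admissible.

## 5 A Comparison with the Interpolation Step

The following example shows that replacing the interpolation step of [4] by a constant factor can save many updates.

Let $0<\alpha<1$, $M=N=K=1$ and $X=1$. Start at $W=H=w_0$, where $w_0$ is fixed and $w_0^{2\alpha}>1+\alpha$. Let $\epsilon<1/w_0$, and put $y=WH$. The Newton point for $W$ is $W(1+(1-y^\alpha)/\alpha)$, and the formula for $H$ is symmetric.

While $y^\alpha\ge1+\alpha$, the Newton point is not positive. The algorithm of [4] then interpolates $f'$ linearly between $\epsilon$ and $W$, which decreases $W$ by

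$$(W-\epsilon)\,\frac{1-y^{-\alpha}}{(\epsilon H)^{-\alpha}-y^{-\alpha}}\le W(\epsilon w_0)^\alpha .$$

The same bound holds with $W$ and $H$ exchanged. So at least a constant multiple of $\epsilon^{-\alpha}$ updates are needed even to reach $y^\alpha<1+\alpha$.

Now run Algorithm 1 with $\omega=1-\alpha$, and fix a tolerance $\eta\in(0,1)$. An update multiplies $y$ by $1+\omega(1-y^\alpha)/\alpha$, unless the bound is active, in which case $y$ falls into $[\epsilon^2,1)$. While $y>1+\eta$, the factor is bounded above by a constant less than $1$. Once $y\le1$, it stays at most $1$, because $y(1+(1-y^\alpha)/\alpha)$ increases to $1$ on $(0,1]$. While $y<1-\eta$, the factor is bounded below by a constant greater than $1$. Hence $|y-1|\le\eta$ after $O(1+\log(1/\epsilon))$ updates.

## 6 Conclusion

We have determined, for relaxation parameters in $(0,2)$, when one projected Newton step per variable suffices for NMF with the alpha-divergence. In the triangle (1), no safeguard is needed and the whole sequence converges. At every pair $(\alpha,\omega)$ outside it, some instance has a periodic sequence with no stationary point. Two questions remain open: how large the rank must be for a given pair $(\alpha,\omega)$, and whether the periodic sequences can always be made attracting.
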